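# A short convergence proof for a damped quasi-Newton method for systems of nonlinear underdetermined equations

Claude

*Autonomous unpublished manuscript*

**Abstract**
A short, self-contained proof is given of the semi-local convergence theorem of Vater and Borzì for damped quasi-Newton methods. The hypotheses are unchanged: a Lipschitz Jacobian with full row rank at the starting point, an update of bounded deterioration, and explicit bounds on the initial residual, the initial Jacobian error and the step size $\eta$. For $\eta\le1$, the argument reduces to one inequality between residual and path length. The theorem also admits step sizes in $(1,3/2)$, for which the published proof is not valid. These are covered by exploiting the cancellation between consecutive steps.

**Keywords** Underdetermined systems · Quasi-Newton methods · Bounded deterioration · Semi-local convergence · Over-relaxation

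**Mathematics Subject Classification** 49M15 · 65H10

## 1 Introduction

We consider the equation $F(x)=0$ for a nonlinear map $F:\mathbb R^n\to\mathbb R^m$ with $m\le n$. Since its roots need not be isolated, it is natural to ask for conditions at the starting point that force an iteration to converge to some root. Vater and Borzì [9, Theorem 2] give such conditions for a damped quasi-Newton method.

Our aim is to prove their theorem in a simpler way, with the same constants and for all the step sizes $\eta$ that it admits. The proof in [9] constructs a contraction factor, sums a geometric series, and propagates three estimates simultaneously. For $\eta\le1$, we replace this construction by the observation that, in suitable units, the path length plus twice the residual norm never increases.

The theorem also admits step sizes $1<\eta<3/2$. The proof in [9] does not cover them, because it estimates $\|(1-\eta)F(x_k)\|$ by $(1-\eta)\|F(x_k)\|$. Appendix A shows that two of its three induction claims can then be false. The theorem nevertheless holds, and the longer part of our proof deals with this range. We know of no earlier valid proof for these step sizes.

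Semi-local analysis goes back to Kantorovich [3]. It was developed for underdetermined equations by Polyak [7] and by Polyak and Tremba [8], and for Broyden's method by Dennis [1]. Secant updates of rectangular matrices are studied by Martínez [5] and by Walker and Watson [10]. Liu and Luo [4] recently analysed a different scheme, which updates an approximate Gram matrix.

Two ideas used below come from earlier work. Oymak and Soltanolkotabi [6] trade the decrease of the residual against the distance travelled in their analysis of gradient descent. Estimating each step in terms of its predecessor is the classical device of Kantorovich-type proofs; see [1, 2]. Our additions for $\eta>1$ are a bound on the errors of this recursion that holds on average, and a cancellation estimate for the distance from the starting point.

Sections 2 and 3 fix the setting and the method. Section 4 contains the theorem and its proof, which uses no result from the works cited. Section 5 concludes.

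## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $N(x_0,\varrho)$ for the closed ball of radius $\varrho$ about $x_0$. The range of a matrix $B$ is $\mathcal R(B)$, and its Moore–Penrose inverse is $B^\dagger$. Throughout, $\Omega\subseteq\mathbb R^n$ is closed and convex.

**Assumption 1** The map $F$ is differentiable in $\Omega$ and, for some $\gamma>0$,
$$\|F'(x)-F'(y)\|\le\gamma\|x-y\|,\qquad x,y\in\Omega. \tag{1}$$

## 3 Damped quasi-Newton methods

Given $x_0\in\Omega$, a matrix $B_0\in\mathbb R^{m\times n}$, a step size $\eta>0$ and an update function $U$, the method is
$$x_{k+1}=x_k-\eta B_k^\dagger F(x_k),\qquad B_{k+1}=U(x_k,x_{k+1},B_k). \tag{2}$$
Only the following bounded deterioration property of $U$ is needed.

**Assumption 2** For some $\alpha>0$,
$$\|U(x,x+s,B)-F'(x+s)\|\le\|B-F'(x)\|+\alpha\|s\| \tag{3}$$
whenever $B\in\mathbb R^{m\times n}$, $s\in\mathcal R(B^\top)$ and $x,\,x+s\in\Omega$.

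Every step of (2) lies in $\mathcal R(B_k^\dagger)=\mathcal R(B_k^\top)$. Thus (3) applies as long as the iterates remain in $\Omega$.

## 4 Semi-local convergence of the quasi-Newton method

The following is Theorem 2 of [9]. If $F(x_0)=0$, the iterates are constant and we read $\overline\eta$ as $3/2$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $x_0\in\Omega$ and $\mu>0$ satisfy $\|F'(x_0)^\top h\|\ge\frac2\mu\|h\|$ for all $h\in\mathbb R^m$, and let $N(x_0,\varrho)\subseteq\Omega$, where $\varrho=\frac1{\gamma\mu}$. Suppose that $\delta:=\|B_0-F'(x_0)\|<\frac1{4\mu}$, that*
$$\|F(x_0)\|<\frac1{2\mu^2}\min\left\{\frac1\gamma,\frac{1-4\mu\delta}{4\alpha}\right\}, \tag{4}$$
*and that $0<\eta<\overline\eta$, where*
$$\overline\eta=\min\left\{\frac32,\ \left(1-2\mu^2\|F(x_0)\|\max\left\{\gamma,\frac{4\alpha}{1-4\mu\delta}\right\}\right)\frac3{4\gamma\mu^2\|F(x_0)\|}\right\}. \tag{5}$$
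*Then the iterates $x_k$ of (2) remain in $N(x_0,\varrho)$ and converge to a root of $F$.*

*Proof* Replace $F$, $x_k$, $B_k$ by $\mu^2\gamma F(\cdot/(\mu\gamma))$, $\mu\gamma x_k$, $\mu B_k$. This turns $\delta,\alpha$ into $\mu\delta,\alpha/\gamma$ and allows us to assume $\mu=\gamma=\varrho=1$. Write $N=N(x_0,1)$, $s_k=x_{k+1}-x_k$, and
$$r_k=\|F(x_k)\|,\qquad \lambda_k=\|s_k\|,\qquad t_k=\sum_{j<k}\lambda_j,\qquad d_k=\|x_k-x_0\|,$$
$$e_k=\delta+\alpha t_k,\qquad \sigma_k=2-d_k-e_k .$$
With $R=\min\{1,\frac{1-4\delta}{4\alpha}\}$, the hypotheses give
$$\delta+\alpha R\le\tfrac14,\qquad \frac{2r_0}R+\frac43\eta r_0<1. \tag{6}$$

Suppose that $x_0,\dots,x_k\in N$. Then (3) gives $\|B_k-F'(x_k)\|\le e_k$, so $\|B_k-F'(x_0)\|\le d_k+e_k$ and $\|B_k^\top h\|\ge\sigma_k\|h\|$ for all $h$. If $\sigma_k>0$, it follows that $B_k$ has full row rank and
$$B_ks_k=-\eta F(x_k),\qquad \sigma_k\|v\|\le\|B_kv\|\quad\text{for }v\in\mathcal R(B_k^\top). \tag{7}$$
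If also $x_{k+1}\in N$, then (1) shows that $y_k:=F(x_{k+1})-F(x_k)=\int_0^1F'(x_k+\tau s_k)s_k\,d\tau$ satisfies
$$\|B_is_k-y_k\|\le\left(e_i+\tfrac12\lambda_k\right)\lambda_k,\qquad i=k,\,k+1. \tag{8}$$

It suffices to prove that $x_k\in N$ and $\sigma_k>0$ for all $k$, and that $(t_k)$ is bounded. Indeed, $(x_k)$ then converges in $N$, $s_k\to0$, and $\|B_k-F'(x_0)\|<2$. Hence $\eta F(x_k)=-B_ks_k\to0$, and the limit is a root.

**Case 1: $\eta\le1$.** We show by induction that $t_k+2r_k\le R$. For $k=0$ this follows from (6). If it holds at $k$, then $x_0,\dots,x_k\in N$, $e_k\le\frac14$ and $\sigma_k\ge\frac74-t_k\ge\frac34$. By (7), $(\frac74-t_k)\lambda_k\le\eta r_k$. Thus $\lambda_k\le2r_k$, so $t_{k+1}\le R\le1$ and $x_{k+1}\in N$. Since $F(x_{k+1})=(1-\eta)F(x_k)+(y_k-B_ks_k)$, estimate (8) yields
$$r_{k+1}\le r_k-\eta r_k+\left(\tfrac14+\tfrac12\lambda_k\right)\lambda_k\le r_k-\left(\tfrac32-t_{k+1}\right)\lambda_k\le r_k-\tfrac12\lambda_k. \tag{9}$$
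Therefore $t_{k+1}+2r_{k+1}\le t_k+2r_k\le R$.

**Case 2: $1<\eta<\frac32$.** Now each step partly reverses the preceding one. Let $p_j$ be the orthogonal projection of $s_j$ onto $\mathcal R(B_{j+1}^\top)$, and define $z_j\in\mathcal R(B_{j+1}^\top)$ by
$$s_{j+1}=-(\eta-1)p_j+z_j. \tag{10}$$
By (7), $\frac74\lambda_0\le\eta r_0$, and by (6), $\frac43\eta r_0(1+\frac1R)<1$. Hence $\lambda_0(1+\frac1R)<\frac37$, so that $\lambda_0<\frac3{14}$ and
$$\varphi:=\tfrac3{14}+\tfrac23\lambda_0\quad\text{satisfies}\quad\varphi<\tfrac5{14},\qquad\lambda_0\le\tfrac32R\left(\tfrac12-\varphi\right). \tag{11}$$
We show by induction that $x_j\in N$ and $\sigma_j>0$ for $j\le k$, and that
$$\sum_{j<k}\|z_j\|\le\varphi\,t_k. \tag{12}$$
These claims are clear for $k=0$. Assume them for some $k$.

*(a) Path length.* By (10), $\lambda_{j+1}\le\frac12\lambda_j+\|z_j\|$. Summing over $j<k$ gives $t_{k+1}-\lambda_0\le(\frac12+\varphi)t_{k+1}$. By (11) and (6), we obtain $t_{k+1}\le\frac32R$ and $e_{k+1}\le\frac38$.

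*(b) Distance from $x_0$.* By (10), $s_j+2s_{j+1}=(s_j-p_j)+(3-2\eta)p_j+2z_j$. Since $(3-2\eta)+7(\eta-1)\le\frac72$, we have
$$\|s_j+2s_{j+1}\|+7\lambda_{j+1}\le\|s_j-p_j\|+\tfrac72\|p_j\|+9\|z_j\|\le\tfrac{11}3\lambda_j+9\|z_j\|.$$
The last step is the Cauchy–Schwarz inequality, with $\|s_j-p_j\|^2+\|p_j\|^2=\lambda_j^2$ and $1+(\frac72)^2<(\frac{11}3)^2$. Summing over $j<k$ and using (12) and $\frac{11}3+9\varphi<7$, we find
$$\sum_{j<k}\|s_j+2s_{j+1}\|\le7(\lambda_0-\lambda_k).$$
The identity $3(x_{k+1}-x_0)=2s_0+s_k+\sum_{j<k}(s_j+2s_{j+1})$ now gives
$$d_{k+1}+2\lambda_k\le3\lambda_0<\tfrac9{14}. \tag{13}$$
In particular, $x_{k+1}\in N$ and $\frac12\le\sigma_{k+1}\le2$.

*(c) The next error.* From (7), (10) and $B_{k+1}p_k=B_{k+1}s_k$, we get
$$B_{k+1}z_k=(B_ks_k-y_k)+(\eta-1)(B_{k+1}s_k-y_k).$$
Thus $\sigma_{k+1}\|z_k\|\le(e_k+\frac12e_{k+1}+\frac34\lambda_k)\lambda_k$ by (7) and (8). Moreover, (11) and (13) give
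$$\tfrac34\lambda_k+\varphi d_{k+1}\le\tfrac38(2\lambda_k+d_{k+1})\le\tfrac98\lambda_0\le\tfrac76\lambda_0=\tfrac74\varphi-\tfrac38.$$
Inserting $\sigma_{k+1}=2-d_{k+1}-e_{k+1}$, we arrive at
$$\sigma_{k+1}\big(\|z_k\|-\varphi\lambda_k\big)\le\Big[\big(e_k-\tfrac14\big)+\big(\tfrac12+\varphi\big)\big(e_{k+1}-\tfrac14\big)\Big]\lambda_k\le c\int_{t_k}^{t_{k+1}}(\tau-R)\,d\tau,$$
where $c=\alpha(\frac32+\varphi)$. The last inequality uses $e_i-\frac14\le\alpha(t_i-R)$ and $\frac12+\varphi\le1$.

Let $g(\tau)=\max\{\frac12(\tau-R),\,2(\tau-R)\}$. Since $\frac12\le\sigma_{k+1}\le2$, we have $\|z_k\|-\varphi\lambda_k\le c\int_{t_k}^{t_{k+1}}g$. The same bound was obtained at every earlier stage of the induction, so
$$\sum_{j\le k}\|z_j\|-\varphi\,t_{k+1}\le c\int_0^{t_{k+1}}g(\tau)\,d\tau\le0.$$
The integral is nonpositive by (a), because $t\mapsto\int_0^tg$ is convex and vanishes at $0$ and $\frac32R$. This proves (12) for $k+1$. By (a), the sequence $(t_k)$ is bounded. □

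Case 1 makes no use of the bound (5). This gives the following statement, which includes the undamped method.

**Corollary 1** *Assume the hypotheses of Theorem 1, with $0<\eta<\overline\eta$ replaced by $0<\eta\le1$. Then its conclusion holds, and $\|F(x_{k+1})\|\le(1-\frac\eta2)\|F(x_k)\|$ for all $k$.*

*Proof* Case 1 needs only $\delta+\alpha R\le\frac14$ and $2r_0\le R$, and the latter follows from (4). Since $\lambda_k\le1-t_k$, we have $(\frac14+\frac12\lambda_k)\lambda_k\le\frac12(\frac74-t_k)\lambda_k\le\frac\eta2r_k$. Insert this into the first inequality of (9). □

## 5 Conclusion

The theorem of Vater and Borzì holds under its original hypotheses, for every step size that it admits. For $\eta\le1$, it follows from one monotone quantity, and the restriction (5) is unnecessary. For $1<\eta<\overline\eta$, it follows from an averaged error bound and the cancellation between consecutive steps.

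## A The published argument for step sizes above one

This example is not used in the proof. It shows that, for $\eta>1$, the argument of [9] cannot be repaired merely by changing its contraction factor. In the units $\mu=\gamma=1$, the claims (18) and (19) of [9] read
$$\|B_k-F'(x_k)\|<\tfrac14,\qquad r_k\le q^kr_0,\quad\text{where }q=1-\eta\left(\tfrac23-\tfrac89\eta r_0\right).$$

Take $m=n=1$, $\Omega=\mathbb R$, and
$$F(x)=2x+0.0049,\qquad x_0=0,\qquad B_0=1.76,\qquad U(x,x+s,B)=B-|s|.$$
The hypotheses of Theorem 1 hold with $\mu=\gamma=\alpha=1$, $\delta=0.24$ and $\overline\eta=\frac32$. Choose $\eta=1.45$. Then $B_k=1.76-t_k$ and $F(x_{k+1})=(1-2.9/B_k)F(x_k)$.

The second claim fails at $k=1$, since $r_1>0.64\,r_0$ while $q<0.05$.

If the first claim held for all $k$, then $t_k<0.01$ and $1.75<B_k\le1.76$ for all $k$. This would give $r_k\ge0.64^kr_0$ and $\lambda_k\ge0.004\cdot0.64^k$. Hence $\sum_k\lambda_k\ge0.004/0.36>0.01$, a contradiction.
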